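# Robust Feature Learning for Multi-Index Models without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-index model, the label depends on the input $x\in\mathbb R^d$ through a few linear features $Ux$. Mousavi-Hosseini, Javanmard and Erdogdu showed that these features are Bayes optimal against $\ell_2$ attacks if they are independent of the remaining input directions. For uniform inputs on a cube, this condition already forces the index subspace to be axis-aligned. We remove the condition for log-concave inputs by applying the same matrix $U$ to the mean of a Langevin diffusion started at $x$. A number of such features polynomial in $1/\epsilon$ and independent of $d$ comes within $\epsilon$ of the adversarial Bayes risk. This holds for every log-concave law in high dimension and all but an exponentially small fraction of index subspaces. For independent coordinates it holds for every subspace, after adding a bounded number of coordinates. The nonlinearity is necessary: for every non-Gaussian i.i.d. log-concave law, there is a single-index model that requires $\Omega(d)$ linear features. Finally, for independent coordinates with unknown marginals, robust learning needs only a dimension-free number of samples beyond standard feature learning.

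## 1 Introduction

When the label depends on $k\ll d$ directions, a learner can first recover those directions and then solve a $k$-dimensional problem. This is one explanation for the efficiency of neural networks in high dimensions [Bac17, DLS22]. It is less clear what a learner can discard when test inputs are perturbed adversarially [MMS+18]. A direction that is redundant on clean data may help to undo an attack.

Mousavi-Hosseini, Javanmard and Erdogdu [MJE24, Theorem 1] proved that the index features $Ux$ suffice against $\ell_2$ attacks if $(Ux,y)$ is independent of the orthogonal part of $x$. They deduced that robustness costs a dimension-free number of additional samples. Their assumption is restrictive outside the Gaussian case. If $x$ has independent coordinates, the Darmois–Skitovich theorem forces each non-Gaussian coordinate axis to lie in the index subspace or be orthogonal to it. This leads to the question:

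*Do the standard index directions still determine a small, near-optimal robust representation when independence fails?*

For log-concave inputs, we give the following answers.

- There are 1-Lipschitz maps $\psi_t:\mathbb R^d\to\mathbb R^d$, determined by the input law alone, such that $\mathrm{poly}(k,1/\epsilon)$ features $U\psi_t(x)$ come within $\epsilon$ of the best robust risk of any predictor (Theorem 1). This covers every log-concave law with typical $U$. It covers every product log-concave law with every $U$ if a bounded number of coordinates is also kept. Both statements follow from one inequality (Theorem 2) that contains the independent case.
- Linear features cannot do this. For every non-Gaussian i.i.d. log-concave law, there is a single-index model in which every linear representation of dimension at most $cd$ loses a constant amount of risk (Theorem 5).
- Given a standard feature learner, a dimension-free number of further samples suffices for robust learning under product log-concave inputs. The marginals may be unknown and may all be different (Theorem 7).

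### 1.1 Related Works

**Multi-index models.** Gradient-based recovery of the index directions is studied in [DLS22, LOSW24], among many others. Like [MJE24], we treat this step as an oracle. Multi-index models with log-concave inputs are considered in [DKM26], where robustness means tolerance to agnostic label noise.

**Adversarially robust learning.** Optimal robust classifiers for two Gaussian classes with a common covariance are linear [BCM19, DWR20, DHHR20]. Latent low-dimensional structure is studied in [JM24], and agnostic learning of robust classifiers in [LMV26]. Our maps $\psi_t$ resemble purification by Langevin dynamics or diffusion models [HMZ21, NGH+22]. The closest result is that of [MJE24]. We are not aware of an earlier extension of it to non-Gaussian inputs with dependent index directions.

**Techniques.** Averaging a competing predictor over the discarded information is the idea of [MJE24]. We condition on a Gaussian-noise observation, as in stochastic localization [Eld13]. Spectral measures of linear functions and transport between exponential tilts appear in [KL22, KL25]. Our use of typical subspaces is in the tradition of [DF84, Kla07]. We also borrow almost commuting finite-rank operators from [Voi79], and the Hamilton–Jacobi approach to transport from [Kuw10].

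**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. For vector-valued $f$, $\nabla f$ is the Jacobian. For real-valued $F$, set $F^{\oplus s}(x)=\sup_{|e|\le s}F(x+e)$. This function is universally measurable when $F$ is Borel. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 2 Problem Setup: Log-Concave Inputs and Langevin Features

**Statistical model.** For a budget $r>0$, define
$$\mathrm{AR}(f)=\mathbb E\sup_{|\delta|\le r}(f(x+\delta)-y)^2,\qquad \mathrm{AR}^*=\inf_f\mathrm{AR}(f),$$
where the infimum is over all Borel functions. Let $U\in\mathbb R^{k\times d}$ have orthonormal rows $u_1,\dots,u_k$.

**Assumption 1.** The law $\mu$ of $x$ has a log-concave density $e^{-V}$, mean zero, and covariance at most $I$.

**Assumption 2.** We have $|y|\le1$. Given $x$, the label has law $Q(\cdot\mid Ux)$, where $W_1(Q(\cdot\mid z),Q(\cdot\mid z'))\le K|z-z'|$ for some $K\ge1$. Here $W_1$ is the Wasserstein distance.

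Clipping a predictor to $[-1,1]$ cannot increase its risk, so all predictors below take values there. The quantity $\sqrt{\mathrm{AR}(f)}$ is 1-Lipschitz in $y\in L^2$. Models $y=g(Ux)+\text{noise}$ with pseudo-Lipschitz $g$ and independent square-integrable noise therefore reduce to Assumption 2 by truncation and rescaling.

When using diffusions, we take $V$ smooth with bounded Hessian. No estimate depends on the Hessian bound. For a general $\mu$, use the features associated with $(x+sg)/\sqrt{1+s^2}$, where $g$ is an independent standard Gaussian vector and $s$ is small enough. This law is smooth, satisfies Assumption 1, preserves any product structure, and tends to $\mu$ in total variation. Hence all risks converge, uniformly in the predictor.

**Langevin features.** Let $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. Its semigroup is $P_t=e^{-tL}$, where $L$ is the nonnegative self-adjoint operator with $\mathbb E_\mu[fLg]=\mathbb E_\mu\langle\nabla f,\nabla g\rangle$. Define
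$$\psi_t(x)=\mathbb E[X_t\mid X_0=x],\qquad J_t=\nabla\psi_t .$$
For $\mu=\mathcal N(0,I)$ we have $\psi_t(x)=e^{-t}x$. For a product law, $\psi_t$ acts coordinatewise.

Convexity of $V$ gives the gradient bound, the reverse local Poincaré inequality, and Wang's Harnack inequality [BGL14]:
$$|\nabla P_tf|^2\le P_t|\nabla f|^2,\qquad 2t|\nabla P_tf|^2\le P_tf^2-(P_tf)^2, \tag{2.1}$$
$$(P_tf(x'))^2\le P_tf^2(x)\,e^{|x-x'|^2/(2t)}. \tag{2.2}$$
We use (2.1) for smooth Lipschitz $f$ and (2.2) for bounded $f\ge0$. In particular, $\|J_t\|\le1$. We also use the Poincaré inequality
$$\mathrm{Var}_\mu f\le\kappa\,\mathbb E_\mu|\nabla f|^2 \tag{2.3}$$
with an absolute constant $\kappa\ge1$. For product laws, $\kappa=12$ is classical [Bob99]. In general, (2.3) is the recently proved Kannan–Lovász–Simonovits conjecture; see [BKL26, Theorem 1.1] and [BK26]. It applies because $\mu$ is a linear contraction of an isotropic log-concave law.

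For a tolerance $\epsilon\in(0,1)$, fix
$$\tau=\frac{\epsilon^2}{10^4kK^2},\qquad q=\Big\lceil\frac\kappa\tau\log\frac1\tau\Big\rceil,\qquad m=\Big\lceil\frac{2kq^2}{\tau^2}\Big\rceil,\qquad M=m+q+2 .$$
Thus $M=O(k^5(K/\epsilon)^8)$ up to logarithmic factors in $kK/\epsilon$. Our representation is
$$\Phi(x)=\big(U\psi_\tau(x),\,U\psi_{2\tau}(x),\,\dots,\,U\psi_{M\tau}(x)\big)\in\mathbb R^{kM}.$$
The symbol $\mathsf C$ denotes a quantity between $1$ and $\exp(\mathrm{poly}(k,r,1/\tau))$ that may change from line to line. It never depends on $d$, $\mu$, $U$ or $Q$.

## 3 Near-Optimal Representations for Robust Learning

Our main result makes no independence assumption between $Ux$ and the remaining directions.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $d\ge\mathsf C$, there is a set $\mathcal U$ of orthonormal $k\times d$ matrices, not depending on $Q$, with Haar measure at least $1-e^{-d/\mathsf C}$ and the following property. For every $U\in\mathcal U$, some $h:\mathbb R^{kM}\to[-1,1]$ satisfies*
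$$\mathrm{AR}(h\circ\Phi)\le\mathrm{AR}^*+\epsilon .$$

*(b) Suppose $x$ has independent coordinates. For every $d$ and every $U$, there is a set $H$ of at most $\mathsf C$ coordinates, indexing the longest columns of $U$, and a function $h$ such that*
$$\mathrm{AR}\big(x\mapsto h(x_H,\Phi(x))\big)\le\mathrm{AR}^*+\epsilon .$$

**Remark.** The maps $\psi_t$ depend on neither $U$ nor the labels. The only supervised information in the representation is the matrix $U$ sought by standard feature learning.

Both parts follow from a deterministic bound. Let $\pi$ be Lebesgue measure on $[\tau,M\tau]$ plus counting measure on $\{\tau,2\tau,\dots,M\tau\}$. Define
$$\Delta(U)^2=\iint\mathbb E_\mu\big\|U\big(J_sJ_t^\top-\mathbb E_\mu J_sJ_t^\top\big)U^\top\big\|_F^2\,d\pi(s)\,d\pi(t).$$
This measures how much the inner products between feature gradients vary with the input.

**Theorem 2.** *Let $x=(x_0,x_1,x_2)$ consist of three independent blocks. The laws of $x_0$ and $x_2$ are arbitrary, and $x_1\sim\mu$ satisfies Assumption 1. Let $U$ have $k$ rows of norm at most one. Suppose $y\in[-1,1]$ has conditional law $Q(\cdot\mid x_0,Ux_1)$, which is $K$-Lipschitz in $W_1$ in its last argument. Then, for every predictor $f$, there is $h$ such that*
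$$\mathrm{AR}\big(x\mapsto h(x_0,\Phi(x_1))\big)\le\mathrm{AR}(f)+28K\sqrt{k\tau}+\mathsf C\,\Delta(U). \tag{3.1}$$

When the block $x_1$ is absent, the error terms do not arise and our construction gives $h(x_0)=\mathbb E[f(x)\mid x_0]$. This is [MJE24, Theorem 1] for bounded labels. Independence permits redrawing the discarded block without looking at the rest of the input. The next proposition, proved in Appendix A, supplies a substitute for that operation.

**Proposition 3 (Resampling).** *Let $\mu$ and $U$ be as in Theorem 2, and put $\varrho=1-\tau^2/2$. There is a Markov kernel $\mathcal K$ from $\mathbb R^{kM}$ to the input space, $\mathsf C$-Lipschitz in total variation, such that $\mathcal T(x,\cdot)=\mathcal K(\Phi(x),\cdot)$ has the following properties.*

*(i) If $x\sim\mu$ and $x'\sim\mathcal T(x,\cdot)$, then $x'\sim\mu$ and $\mathbb E|Ux-Ux'|\le7\sqrt{k\tau}$.*

*(ii) There is a function $\beta\ge0$ with $\mathbb E_\mu\beta\le\mathsf C\Delta(U)$ such that, for all $x$, all $|\delta|\le r$ and all Borel $F$ with values in $[0,1]$,*
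$$\mathcal TF(x+\delta)\le\mathcal TF^{\oplus\varrho|\delta|}(x)+\beta(x).$$

Property (ii) says that an attack made before resampling is, up to $\beta$, no stronger than one made afterwards.

**Proof of Theorem 2.** Put $h(x_0,v)=\mathbb E_{x_2}\int f(x_0,x_1',x_2)\,\mathcal K(v,dx_1')$ and $\ell(x,y)=\sup_{|\delta|\le r}(f(x+\delta)-y)^2$. Given $(x,y)$, draw $x_1'\sim\mathcal T(x_1,\cdot)$ and an independent copy $x_2'$ of $x_2$. By (i), $x'=(x_0,x_1',x_2')$ has the law of $x$.

Fix $\delta=(\delta_0,\delta_1,\delta_2)$ with $|\delta|\le r$. Apply Jensen's inequality, and then apply (ii) to $F=(f(x_0+\delta_0,\cdot,x_2')-y)^2/4$. Since $|\delta_0|^2+\varrho^2|\delta_1|^2\le r^2$,
$$\big(h(x_0+\delta_0,\Phi(x_1+\delta_1))-y\big)^2\le\mathbb E[\ell(x',y)\mid x,y]+4\beta(x_1).$$
The right side does not depend on $\delta$. The function $\ell$ is 4-Lipschitz in $y$, and $y$ and $x'$ are conditionally independent given $x$. Replacing $Q(\cdot\mid x_0,Ux_1)$ by $Q(\cdot\mid x_0,Ux_1')$ therefore gives
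$$\mathbb E\,\ell(x',y)\le\mathrm{AR}(f)+4K\,\mathbb E|Ux_1-Ux_1'|.$$
The bounds in (i) and (ii) now yield (3.1). ∎

The following estimates of $\Delta$ are proved in Appendix B.

**Lemma 4.** *Suppose Assumption 1 holds.*

*(a) If $d\ge k+2$ and $U$ is Haar distributed, then $\mathbb P(\Delta(U)>\mathsf Cd^{-1/8}+t)\le e^{-dt^2/\mathsf C}$ for all $t>0$.*

*(b) If $\mu$ is a product law, then $\Delta(U)^2\le\mathsf C\sum_i|Ue_i|^4$ for every matrix $U$.*

**Proof of Theorem 1.** Choose $f$ with $\mathrm{AR}(f)\le\mathrm{AR}^*+\epsilon/100$, and note that $28K\sqrt{k\tau}=0.28\epsilon$. Fix $\Delta_0\ge1/\mathsf C$ such that the last term of (3.1) is at most $\epsilon/10$ whenever $\Delta\le\Delta_0$.

For (a), take $\mathcal U=\{U:\Delta(U)\le\Delta_0\}$. Apply Lemma 4(a), and Theorem 2 with $x_1=x$.

For (b), take $H=\{i:|Ue_i|\ge b\}$, so that $|H|\le k/b^2$. Apply Theorem 2 with $x_0=x_H$, $x_1=x_{H^c}$, and the submatrix $U_{H^c}$. Lemma 4(b) gives $\Delta(U_{H^c})^2\le\mathsf Ckb^2$, which is at most $\Delta_0^2$ for a suitable $b\ge1/\mathsf C$. Since $\psi_t$ acts coordinatewise, the features of $x_{H^c}$ are functions of $(x_H,\Phi(x))$. ∎

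### 3.1 Linear Representations Are Insufficient

One might hope to keep the representation linear by adding a few directions to $U$. Among i.i.d. log-concave inputs, this is possible in general only for the Gaussian. Write $s_p(u)$ for the sum of the $p$ largest numbers $u_i^2$.

**Theorem 5.** *Let $\nu$ be a non-Gaussian log-concave law on $\mathbb R$ with mean zero and variance one, and let $0<r\le1/2$. There is $c_*=c_*(\nu,r)>0$ with the following property. Let $x\sim\nu^{\otimes d}$, $|u|=1$, and $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=\tanh\langle u,x\rangle$. If $p\ge1$ and $s_p(u)\le c_*$, then*
$$\mathrm{AR}\big(x\mapsto h(Wx)\big)\ge\mathrm{AR}^*+c_*\qquad\text{for all }W\in\mathbb R^{p\times d}\text{ and all Borel }h .$$
*For $u=(1,\dots,1)/\sqrt d$, this covers every $p\le c_*d$.*

The proof is in Appendix C. Informally, conditioning on $\langle u,x\rangle$ tilts each coordinate slightly. A Gaussian tilt is a translation, whereas other tilts move mass at a speed that depends on position. A nonlinear feature can give more weight to the positions where the tilt is costly for the adversary to imitate.

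In these examples, a feedforward network of any depth needs a first layer of width $\Omega(d)$ to approach $\mathrm{AR}^*$. So the dimension-free width guarantees of [MJE24] fail without independence, even for uniform inputs on a cube.

## 4 Learning Procedure and Guarantees

We now show that the additional sample cost of robustness remains dimension-free. We ask the following of the standard feature learner.

**Definition 6.** A matrix $W\in\mathbb R^{N\times d}$ with unit rows is *$\zeta$-accurate* if every row of $U$ is within distance $\zeta$ of some row of $W$.

The deterministic feature learner (DFL) of [MJE24], run with error parameter $\zeta^2/2$, returns such a matrix.

Let $\mathcal P$ be the class of log-concave laws on $\mathbb R$ with mean zero and variance one. Their densities are bounded by one, and $\mathcal P$ is compact in total variation [LV07, CS10]. Fix a finite $\eta$-net $\mathcal P_\eta\subset\mathcal P$ of smooth laws. Write $\psi_t^\nu$ for the scalar Langevin map of $\nu$.

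**Algorithm 1.** *Input: $W$, two fresh samples of size $n$, and parameters $b,\alpha,\eta,\Lambda$.*

*Phase 1: Constructing the representation.*

1. Set $H=\{i:\max_j|W_{ji}|\ge b\}$.
2. For each $i\notin H$, use the first sample to compute the minimum distance estimate $\hat\nu_i\in\mathcal P_\eta$ of the $i$th marginal [DL01].
3. Let $I_i$ be the interval on which the density of $\hat\nu_i$ is at least $\alpha$, and let $c_i$ be the projection onto $I_i$. Let $\hat\psi_t$ act on coordinate $i$ by $\psi_t^{\hat\nu_i}\circ c_i$.
4. Set $\hat\Phi(x)=\big(x_H,(W_{H^c}\hat\psi_{j\tau}(x_{H^c}))_{j\le M}\big)$.

*Phase 2: Fitting the readout.*

5. On the second sample, minimize the empirical adversarial risk of $h\circ\hat\Phi$ over $\Lambda$-Lipschitz functions $h$ with values in $[-1,1]$. Return the resulting predictor $\hat f$.

**Theorem 7.** *Suppose $x$ has independent coordinates with unknown laws in $\mathcal P$, and Assumption 2 holds. There are $\zeta>0$, depending only on $(k,r,K,\epsilon)$, and $n,b,\alpha,\eta,\Lambda$, depending only on $(k,r,K,\epsilon,N)$, such that for every $d$, every $U$ and every $\zeta$-accurate $W$,*
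$$\mathbb E\,\mathrm{AR}(\hat f)\le\mathrm{AR}^*+\epsilon .$$
*The same holds for any known $\mu$ satisfying Assumption 1 and any $U\in\mathcal U$, on taking $H=\emptyset$ and $\hat\psi_t=\psi_t$.*

**Remark.** The sample size has no factor $\log d$, although $d$ marginals are estimated. Their errors enter through an average with weights $U_{ai}^2$, so no union bound is needed. The bound on $n$ is exponential in the number of features, and its dependence on $\epsilon$ is much worse than in the independent case. As in [MJE24], we do not analyze the cost of the min-max optimization. The proof is in Appendix D.

## 5 Conclusion

Under the conditions of Theorem 1, the standard index directions determine a near-optimal robust representation of bounded dimension. In general they must be applied after a nonlinear transformation of the input, and Langevin averaging provides one that needs no labels. Several questions remain.

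- Can the exceptional set in Theorem 1(a) be handled by adding a bounded number of linear features, as in part (b)?
- The number of Langevin features is polynomial in $1/\epsilon$, but our bounds on the dimension threshold and on $|H|$ are exponential. Can these bounds and the sample size be made polynomial?
- Does adversarial training of a wide network find these features?

## Appendix A. Construction of the Resampling Kernel

We observe a noisy linear function of $\Phi(x)$ and redraw $x$ from the posterior. An attack shifts the observation. We choose the linear function so that the posterior moves more slowly than the attacked input.

Let $\mathcal H$ be the mean-zero subspace of $L^2(\mu)$. Put $S=P_\tau$, $\Delta=\Delta(U)$ and $z_a=\langle u_a,x\rangle$. Then $\|z_a\|\le1$ and $\|L^{1/2}z_a\|\le1$. By (2.3), $L\succeq1/\kappa$ on $\mathcal H$, so $\|S^q\|\le\tau$ there.

### A.1 Choosing the Observation

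**Lemma 8.** *There is a matrix $B$ with $\|B\|\le\mathsf C$ such that the operators*
$$Z:\mathbb R^{km}\to\mathcal H,\quad Zb=\sum_{a=1}^k\sum_{j=0}^{m-1}(Bb)_{a,j}S^jz_a,\qquad A=ZZ^*$$
*satisfy $0\preceq A\preceq I$, $\langle z_a,(I-A)z_a\rangle\le\tau$ for all $a$, and $\|AS-SA\|_F\le\sqrt{2k/m}$.*

**Proof.** The vectors $S^jz_a$ may be nearly dependent, so we enlarge the space to $\mathcal H'=\mathcal H\oplus L^2([0,1];\mathbb R^k)$. Let $S'$ act by $S$ on the first summand and by multiplication by the variable on the second. Put $z_a'=z_a\oplus\sqrt\tau e_a$.

Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}\{S'^iz_a':0\le i<j,\ a\le k\}$, with $\Pi_0=0$. Set $A'=\frac1m\sum_{j=1}^m\Pi_j$. Then $0\preceq A'\preceq I$ and $A'z_a'=z_a'$. Moreover,
$$S'\Pi_j-\Pi_jS'=X_j-X_j^*,\qquad X_j=(\Pi_{j+1}-\Pi_j)S'(\Pi_j-\Pi_{j-1}).$$
The $2m$ operators $X_j,X_j^*$ are orthogonal in the Hilbert–Schmidt inner product. Each has rank at most $k$ and norm at most one. Hence $\|A'S'-S'A'\|_F^2\le2k/m$.

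Let $\Pi$ project onto $\mathcal H$, and let $A=\Pi A'\Pi$. Since $\Pi$ commutes with $S'$, the commutator bound passes to $A$. Since $I-A'$ annihilates $z_a'$,
$$\langle z_a,(I-A)z_a\rangle=\langle z_a-z_a',(I-A')(z_a-z_a')\rangle\le\tau .$$

Finally, define $Y:\mathbb R^{km}\to\mathcal H'$ by $Ye_{a,j}=S'^jz_a'$. The Hilbert matrix $(1/(i+j+1))_{0\le i,j<m}$ has least eigenvalue at least $e^{-Cm}$, so $Y^*Y\succeq\tau e^{-Cm}I$. The range of $A'$ lies in that of $Y$. Thus $A'=YB^2Y^*$ for some $B\succeq0$ with $\|B\|^2\le e^{Cm}/\tau$. Take $Z=\Pi YB$. ∎

Let $\chi(s)=s^2(1-s^q)$ and $\tilde\Theta=\sqrt{1-\tau}\,\chi(S)Z$. Define four smooth $\mathbb R^{km}$-valued functions by
$$\langle b,\tilde\theta\rangle=\tilde\Theta b,\qquad\tilde\varphi=L^{-1}\tilde\theta,\qquad\theta=S\tilde\theta,\qquad\varphi=S\tilde\varphi .$$
Then $L\varphi=\theta$, and $\theta=B_0\Phi$ for a matrix with $\|B_0\|\le\mathsf C$.

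We have $L^{-1}\chi(S)=S^2\int_0^{q\tau}P_t\,dt$. Each of the four functions therefore has the form $\int c(t)U\psi_t\,d\pi(t)$, with matrix coefficients satisfying $\|c(t)\|\le\mathsf C$. So their Jacobians are bounded by $\mathsf C$. For any two of them, the matrix $\Gamma(f,g)=\nabla f\,\nabla g^\top$ satisfies
$$\mathbb E\|\Gamma(f,g)-\mathbb E\Gamma(f,g)\|^2\le\mathsf C\Delta^2, \tag{A.1}$$
by the Cauchy–Schwarz inequality.

The next lemma turns this average bound into one that holds on whole attack balls.

**Lemma 9.** *There is a closed set $\mathcal G$ with $\mu(\mathcal G^c)\le\mathsf C\Delta^2$ such that, for all $x',x''$ within distance $r+1$ of $\mathcal G$,*
$$\|\nabla\theta(x'')\|\le2/\sqrt\tau,\qquad\|\nabla\varphi(x')^\top\nabla\theta(x'')\|\le\varrho .$$

**Proof.** Put
$$D_+=\mathbb E\Gamma(\tilde\theta,\tilde\theta)=\tilde\Theta^*L\tilde\Theta,\qquad D_-=\mathbb E\Gamma(\tilde\varphi,\tilde\varphi)=\tilde\Theta^*L^{-1}\tilde\Theta .$$
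For $s\in(0,1)$, write $l=\log(1/s)$ and $g_\pm(s)=\chi(s)(l/\tau)^{\pm1/2}$. Extend $g_\pm$ by zero at the endpoints. Then $|g_+|\le\tau^{-1/2}$, and $|g_-|\le\sqrt{q\tau}$ because $1-e^{-ql}\le\sqrt{ql}$. In particular, $\|D_+\|\le1/\tau$ and $\|D_-\|\le q\tau\le C/\tau$. Also,
$$\sqrt\tau\,g_+'(s)=2s(1-s^q)\sqrt l-qs^{q+1}\sqrt l-\frac{s(1-s^q)}{2\sqrt l}.$$
The first term lies in $[0,1]$, and each subtracted term lies in $[0,\sqrt q/2]$. Hence $\mathrm{Lip}(g_+)\le\sqrt{q/\tau}$.

Left and right multiplication by $S$ are commuting self-adjoint operators on the Hilbert–Schmidt class. Their joint functional calculus gives
$$\|Ag_+(S)-g_+(S)A\|_F\le\mathrm{Lip}(g_+)\,\|AS-SA\|_F .$$
Use the polar decompositions of $L^{\pm1/2}\tilde\Theta$, commute $A$ past $g_+(S)$, and note that $g_-g_+\le1$. This yields
$$\|D_-^{1/2}D_+^{1/2}\|=(1-\tau)\|g_-(S)Ag_+(S)\|\le(1-\tau)\big(1+q\sqrt{2k/m}\big)\le1-\tau^2 .$$
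For $\eta_0=c\tau^5$, we have $\|(D_\pm+\eta_0I)^{1/2}-D_\pm^{1/2}\|\le\sqrt{\eta_0}$. Taking $c$ small enough gives
$$\|(D_-+\eta_0I)^{1/2}(D_++\eta_0I)^{1/2}\|\le\varrho . \tag{A.2}$$

Let $e_0=\|\Gamma(\tilde\theta,\tilde\theta)-D_+\|+\|\Gamma(\tilde\varphi,\tilde\varphi)-D_-\|$, and define
$$\mathcal G=\{x:P_\tau e_0^2(x)\le\eta_0^2e^{-(r+1)^2/(2\tau)}\}.$$
Markov's inequality and (A.1) give $\mu(\mathcal G^c)\le\mathsf C\Delta^2$. By (2.2), $P_\tau e_0\le\eta_0$ within distance $r+1$ of $\mathcal G$. At such points, (2.1) gives
$$\Gamma(\theta,\theta)\preceq P_\tau\Gamma(\tilde\theta,\tilde\theta)\preceq D_++\eta_0I,\qquad\Gamma(\varphi,\varphi)\preceq D_-+\eta_0I .$$
Thus $\nabla\theta(x'')=(D_++\eta_0I)^{1/2}O_+$ and $\nabla\varphi(x')=(D_-+\eta_0I)^{1/2}O_-$ with $\|O_\pm\|\le1$. The claims follow from $\|D_+\|\le1/\tau$ and (A.2). ∎

### A.2 Proof of Proposition 3

Put $\Theta=S\tilde\Theta$, $G=\mathrm{Cov}(\theta)=\Theta^*\Theta$, and $\Sigma=I-G$. Then $\tau I\preceq\Sigma\preceq I$. Observe $w=\theta(x)+\xi$, where $\xi\sim\mathcal N(0,\Sigma)$ is independent of $x$. The posterior is
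$$\mu_w(dx')\propto\exp\big(-\tfrac12(\theta(x')-w)^\top\Sigma^{-1}(\theta(x')-w)\big)\,\mu(dx'). \tag{A.3}$$
Write $\mathbb E_w$ and $\mathrm{Cov}_w$ for expectation and covariance under $\mu_w$. Define $\mathcal K(v,\cdot)=\mathbb E_\xi\,\mu_{B_0v+\xi}$. This kernel is $\mathsf C$-Lipschitz in total variation because $v\mapsto\mathcal N(B_0v,\Sigma)$ is.

**Property (i).** Given $w$, the vectors $x$ and $x'$ are independent with law $\mu_w$. In particular, $x'\sim\mu$. We have $\mathrm{Cov}(w)=I$ and $\mathbb E[z_aw]=\Theta^*z_a$. Comparing the conditional mean with the best linear predictor gives
$$\tfrac12\mathbb E(z_a(x)-z_a(x'))^2\le\|z_a\|^2-|\Theta^*z_a|^2=\|z_a\|^2-(1-\tau)\langle\bar z,A\bar z\rangle, \tag{A.4}$$
where $\bar z=S^3(I-S^q)z_a$.

The spectral theorem, with $\|L^{1/2}z_a\|\le1$ and $\|S^q\|\le\tau$, gives
$$\|z_a-\bar z\|\le\sqrt{3\tau}+\tau,\qquad\|z_a\|^2-\|\bar z\|^2\le6\tau+2\tau .$$
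By Lemma 8, $\langle\bar z,(I-A)\bar z\rangle\le(\sqrt\tau+\sqrt{3\tau}+\tau)^2\le14\tau$. The right side of (A.4) is therefore at most $\tau+8\tau+14\tau$. Summing over $a$ gives $\mathbb E|Ux-Ux'|^2\le46k\tau$, which proves (i).

**Property (ii).** If $\mathcal G$ is empty, then $1\le\mathsf C\Delta$ and we take $\beta=1$. Otherwise, let $\omega=(1-\mathrm{dist}(\cdot,\mathcal G))_+$.

*Step 1: Differentiating the posterior.* Let $F$ be bounded and Lipschitz. Test $L\varphi=\theta$ against the product of $\omega F$ and the exponential factor in (A.3). This product is bounded and Lipschitz, and we obtain
$$\mathbb E_w[\omega\nabla\varphi\nabla F]=\mathbb E_w\Big[F\Big(\omega\theta+\omega\Gamma(\varphi,\theta)\Sigma^{-1}(\theta-w)-\nabla\varphi\nabla\omega\Big)\Big].$$
Since $I+G\Sigma^{-1}=\Sigma^{-1}$, the factor multiplying $F$ equals $\Sigma^{-1}\theta-G\Sigma^{-1}w+\mathcal R_w$, where
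$$\mathcal R_w=(\omega-1)\theta+(\omega\Gamma(\varphi,\theta)-G)\Sigma^{-1}(\theta-w)-\nabla\varphi\nabla\omega .$$
Taking $F=1$ shows that this factor has mean zero under $\mu_w$. Differentiating (A.3) gives $\nabla_w\mathbb E_wF=\mathrm{Cov}_w(F,\Sigma^{-1}\theta)$. Therefore
$$\nabla_w\mathbb E_wF=\mathbb E_w[\omega\nabla\varphi\nabla F]-\mathrm{Cov}_w(F,\mathcal R_w). \tag{A.5}$$

*Step 2: Bounding the remainder.* We have $\mathbb E\Gamma(\varphi,\theta)=\mathbb E[(L\varphi)\theta^\top]=G$. By (A.1) and Lemma 9, the function $e_1=\mathbf 1_{\mathcal G^c}+\|\Gamma(\varphi,\theta)-G\|$ satisfies $\|e_1\|\le\mathsf C\Delta$. On $\mathcal G$, we have $\omega=1$ and $\nabla\omega=0$ almost everywhere.

Put $R=2r/\sqrt\tau$ and $E=\exp(R|\theta-w|/\tau)$. For $|b|\le R$,
$$|\mathcal R_{w+b}|\le\mathsf Ce_1(1+|\theta|+|\theta-w|),\qquad\frac{d\mu_{w+b}}{d\mu_w}=\frac{e^{b^\top\Sigma^{-1}(\theta-w)}}{\mathbb E_we^{b^\top\Sigma^{-1}(\theta-w)}}\le E\cdot\mathbb E_wE,$$
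where the last step uses Jensen's inequality. Hence
$$\sup_{|b|\le R}\mathbb E_{w+b}|\mathcal R_{w+b}|\le\Xi(w):=\mathsf C\,\mathbb E_w\big[e_1(1+|\theta|+|\theta-w|)E\big]\,\mathbb E_wE .$$
Under the joint law of $(x,w)$, we have $\theta-w=-\xi$. Hölder's inequality gives
$$\mathbb E\,\Xi(w)\le\mathsf C\|e_1\|_{L^2}\,\big\|1+|\theta|+|\xi|\big\|_{L^6}\,\big\|e^{R|\xi|/\tau}\big\|_{L^6}^2\le\mathsf C\Delta .$$
Here we used Gaussian moment bounds in dimension $km$, the log-concave moment bound $\|z_a\|_{L^6}\le C$, and contraction of $P_t$ on $L^6$. Define
$$\beta(x)=\mathbf 1_{\mathcal G^c}(x)+R\,\mathbb E_\xi\,\Xi(\theta(x)+\xi).$$
Since $\mu(\mathcal G^c)\le\min(1,\mathsf C\Delta^2)$, we have $\mathbb E\beta\le\mathsf C\Delta$.

*Step 3: Following the attack.* The claim is trivial for $x\notin\mathcal G$ or $\delta=0$. Fix $x\in\mathcal G$ and $0<|\delta|\le r$. Put $a=\theta(x+\delta)-\theta(x)$ and $s=\varrho|\delta|$. Integrating Lemma 9 along the segment from $x$ to $x+\delta$ gives
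$$|a|\le R,\qquad|\omega\nabla\varphi^\top a|\le s\quad\text{everywhere}.$$

Let $F$ be Lipschitz with values in $[0,1]$, and set $F_t=F^{\oplus(1-t)s}$. This function is jointly Lipschitz in $(t,x')$. For a unit vector $e$ and small $h>0$, we have $F_{t-h}(x')\ge F_t(x'+hse)$. Hence $\partial_tF_t\le-s|\nabla F_t|$ almost everywhere. By (A.5), for almost every $t\in(0,1)$,
$$\frac d{dt}\mathbb E_{w+ta}F_t\le\mathbb E_{w+ta}\big[-s|\nabla F_t|+\langle\omega\nabla\varphi^\top a,\nabla F_t\rangle\big]+R\,\Xi(w)\le R\,\Xi(w).$$
Integrate over $t$, substitute $w=\theta(x)+\xi$, and average over $\xi$. This proves (ii) for Lipschitz $F$.

For a compact set $D$, take $F=(1-j\,\mathrm{dist}(\cdot,D))_+$ and let $j\to\infty$. This proves (ii) for $\mathbf 1_D$. Inner regularity extends it to Borel sets. Integrating over the level sets $\{F>t\}$ gives the general case. ∎

## Appendix B. Proof of Lemma 4

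For (b), the matrix $J_sJ_t^\top$ is diagonal, with independent entries bounded by one. The integrand defining $\Delta(U)^2$ thus equals $\sum_i\mathrm{Var}((J_sJ_t^\top)_{ii})|Ue_i|^4$, which proves the claim.

For (a), we first show that for $s,t\ge\tau$,
$$\mathrm{Var}\big(d^{-1}\mathrm{tr}\,J_sJ_t^\top\big)\le Cd^{-1/4}/\tau . \tag{B.1}$$
By polarization, it suffices to treat $g=\|J_s\pm J_t\|_F^2$, which lies in $[0,4d]$.

For $0<h\le\tau/2$, let $F=\psi_{s-h}\pm\psi_{t-h}$. By (2.1),
$$g=\|\nabla P_hF\|_F^2\le\bar g:=\frac{P_h|F|^2-|P_hF|^2}{2h}.$$
The two sides have nearly equal means. Indeed, $(1-e^{-2h\lambda})/(2h)-\lambda e^{-2h\lambda}\le2h\lambda^2$ for $\lambda\ge0$. Also $\|LP_vx_i\|^2\le1/v$, because $\|L^{1/2}x_i\|=1$. The spectral theorem gives
$$\mathbb E(\bar g-g)\le2h\sum_i\|LF_i\|^2\le Chd/\tau .$$

Both $F$ and $P_hF$ are 2-Lipschitz and have second moment at most $4d$. By (2.3), $|F|^2$ and $|P_hF|^2$ have variance at most $Cd$. Since $P_h$ reduces variance, $\mathrm{Var}(\bar g)\le Cd/h^2$. It follows that
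$$\mathbb E|g-\mathbb Eg|\le C\sqrt d/h+Chd/\tau .$$
Take $h=\tau d^{-1/4}/2$ and use $\mathrm{Var}(g)\le4d\,\mathbb E|g-\mathbb Eg|$. This proves (B.1).

By concentration on $SO(d)$ [Mec19, Chapter 5], a function of $U$ that is 1-Lipschitz in Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cdt^2}$. In particular, its variance is at most $C/d$. For a fixed matrix $D$ with $\|D\|\le2$, we have $\mathbb E_UUDU^\top=(\mathrm{tr}D/d)I_k$, and each entry of $UDU^\top$ is 4-Lipschitz. Thus
$$\mathbb E_U\|UDU^\top\|_F^2\le k(\mathrm{tr}D/d)^2+Ck^2/d .$$
Apply this to $D=J_sJ_t^\top-\mathbb EJ_sJ_t^\top$ and integrate over $x,s,t$. By (B.1), $\mathbb E_U\Delta(U)^2\le\mathsf Cd^{-1/4}$. The triangle inequality shows that $\Delta$ is $\mathsf C$-Lipschitz in $U$. A second application of concentration proves (a). ∎

## Appendix C. Proof of Theorem 5

We show that linear representations do essentially no better than a scalar Gaussian benchmark, while a single nonlinear feature does strictly better.

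Let $\rho$ be the density of $\nu$. Its Stein kernel $\mathsf s(t)=\rho(t)^{-1}\int_t^\infty v\rho(v)\,dv$ satisfies
$$\mathbb E_\nu[tf(t)]=\mathbb E_\nu[\mathsf s(t)f'(t)] \tag{C.1}$$
for Lipschitz $f$. In particular, $\mathbb E\mathsf s=1$. The Poincaré inequality bounds the left side by $(12\,\mathbb Ef'^2)^{1/2}$, so $\mathbb E\mathsf s^2\le12$ by duality, as in [CFP19]. Since $\nu$ is not Gaussian, Stein's characterization shows that $\mathsf s$ is not almost surely one.

**The benchmark.** Let $G\sim\mathcal N(0,1)$, and let $Y\in\{\pm1\}$ satisfy $\mathbb E[Y\mid G]=\tanh G$. Define
$$R(s)=\inf_h\mathbb E(Y-h(G-sY))^2 .$$
This is continuous in $s$, because the law of $(G-sY,Y)$ is continuous in total variation. At $s=r$, the minimizer is $h_*=\tanh(\lambda/2)$, where
$$\lambda(t)=-2rt+\log\frac{1+\tanh(t+r)}{1-\tanh(t-r)}.$$
The function $\lambda$ is odd, and
$$\lambda'(t)=2-2r-[\tanh(t+r)-\tanh(t-r)]>2-4r\ge0 .$$
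So $h_*$ is odd and has a bounded, strictly positive derivative.

**Linear representations.** Put $z=\langle u,x\rangle$. Any function of $Wx$ can be written as $f(x)=h(z,Ox)$, where $O$ has at most $p$ orthonormal rows and $Ou=0$. We may assume $|h|\le1$.

Fix $\eta\in(0,r)$. Form the function $v\mapsto\inf_{v'}\{h(v')+4|v-v'|/\eta\}$ and mollify it at radius $\eta/2$. The result $\tilde h$ is smooth and $4/\eta$-Lipschitz. At each point, it lies between the infimum and supremum of $h$ on the surrounding ball of radius $\eta$. Since $x\mapsto(z,Ox)$ maps balls onto balls of the same radius,
$$\mathrm{AR}(f)\ge\mathbb EF(z,Ox),\qquad F(t,v)=\sum_{y=\pm1}\frac{1+y\tanh t}2\big(y-\tilde h(t-(r-\eta)y,v)\big)^2 .$$
For every $v$, we have $\mathbb EF(G,v)\ge R(r-\eta)$.

Let $g(\cdot,v)$ be the bounded solution of $\partial_tg-tg=F(t,v)-\mathbb EF(G,v)$. The solution of this Stein equation and its $t$-derivative are bounded by twice the supremum norm of the right side [CGS11, Lemma 2.4]. Applying this to $F$ and to its directional derivatives in $v$ gives $|\partial_tg|\le C$ and $|\nabla_vg|\le C/\eta$.

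Apply (C.1) in each coordinate to $g(z,Ox)$. Using $|u|=1$ and $Ou=0$, we get
$$\mathbb E[zg-\partial_tg]=\mathbb E\Big[\partial_tg\sum_iu_i^2(\mathsf s(x_i)-1)+\Big\langle\nabla_vg,\sum_iu_i(\mathsf s(x_i)-1)Oe_i\Big\rangle\Big].$$
The two sums have second moments $\mathrm{Var}(\mathsf s)\sum_iu_i^4$ and $\mathrm{Var}(\mathsf s)\sum_iu_i^2|Oe_i|^2$. Both are at most $12s_p(u)$, since the numbers $|Oe_i|^2$ lie in $[0,1]$ and sum to at most $p$. Therefore
$$\mathrm{AR}(f)\ge R(r-\eta)-C\sqrt{s_p(u)}/\eta . \tag{C.2}$$

**A nonlinear feature.** Choose $\xi_0$ with $\xi_0'\in C_c^\infty(\mathbb R)$ and $c_0:=\mathbb E_\nu[(\mathsf s-1)\xi_0']>0$. Subtract its $L^2(\nu)$ projection onto affine functions, and call the result $\xi$. Then $\mathbb E\xi=\mathbb E[t\xi(t)]=0$, and (C.1) gives $\mathbb E\xi'=-c_0$.

For $\vartheta>0$, set $Z_\vartheta(x)=\sum_iu_i(x_i+\vartheta\xi(x_i))$. By Taylor's theorem,
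$$\sup_{|\delta|\le r}|Z_\vartheta(x+\delta)-Z_\vartheta(x)|\le r\Big(\sum_iu_i^2(1+\vartheta\xi'(x_i))^2\Big)^{1/2}+\tfrac12\vartheta r^2\|\xi''\|_\infty\|u\|_\infty .$$
Consider any sequence of dimensions and unit vectors with $\|u\|_\infty\to0$. The right side converges in probability to
$$r_\vartheta=r\big(\mathbb E(1+\vartheta\xi')^2\big)^{1/2}=r-c_0r\vartheta+O(\vartheta^2).$$
By Lindeberg's theorem, $(z,\sum_iu_i\xi(x_i))$ converges in law to $(G,G')$, where $G'\sim\mathcal N(0,\mathbb E\xi^2)$ is independent of $(G,Y)$. Since $h_*$ is odd and increasing,
$$\limsup\mathrm{AR}(h_*\circ Z_\vartheta)\le\mathcal J(\vartheta):=\mathbb E\big(1-h_*(YG+\vartheta YG'-r_\vartheta)\big)^2 .$$
We have $\mathcal J(0)=R(r)$ and
$$\mathcal J'(0)=-2c_0r\,\mathbb E\big[(1-h_*(YG-r))\,h_*'(YG-r)\big]<0 .$$
Fix a small $\vartheta$. Then, for some $c_1=c_1(\nu,r)>0$, we have $\mathrm{AR}^*\le R(r)-3c_1$ whenever $\|u\|_\infty$ is small enough.

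Choose $\eta$ with $R(r-\eta)\ge R(r)-c_1$. Since $\|u\|_\infty^2\le s_p(u)$, inequality (C.2) proves the theorem for a small enough $c_*\le c_1$. ∎

## Appendix D. Analysis of the Learning Procedure

### D.1 Stability of the Scalar Features

**Lemma 10.** *Let $\nu,\tilde\nu\in\mathcal P$ be smooth, with total variation distance $\rho$. For $\tau\le t\le M\tau$,*
$$\int\big((\psi_t^\nu)'-(\psi_t^{\tilde\nu})'\big)^2d\tilde\nu\le\mathsf C\rho^{1/6}.$$

**Proof.** Write $\psi_t,\tilde\psi_t$ for the two maps, $g_t=\psi_t-\tilde\psi_t$, and $\nu_\wedge=\min(\nu,\tilde\nu)$. Each map is 1-Lipschitz and centered under its own law, so $|g_t(x)|\le2(1+|x|)$. By Hölder's inequality, the $L^2$ norms of $g_t$ under $\nu-\nu_\wedge$ and $\tilde\nu-\nu_\wedge$ are at most $C\rho^{1/4}$. Also, $\|\partial_t\psi_t\|_{L^2(\nu)}\le t^{-1/2}$, and likewise for $\tilde\psi_t$. Hence
$$\begin{aligned}\frac12\frac d{dt}\int g_t^2\,d\nu_\wedge&=\int g_t\partial_t\psi_t\,d\nu-\int g_t\partial_t\tilde\psi_t\,d\tilde\nu+O(\rho^{1/4}t^{-1/2})\\&=-\int g_t'\psi_t'\,d\nu+\int g_t'\tilde\psi_t'\,d\tilde\nu+O(\rho^{1/4}t^{-1/2})\\&=-\int(g_t')^2d\nu_\wedge+O(\rho+\rho^{1/4}t^{-1/2}).\end{aligned}$$
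Since $g_0=0$, integration gives $\int_0^{M\tau+1}\int(g_s')^2\,d\nu_\wedge\,ds\le\mathsf C\rho^{1/4}$.

For $s\in[t,t+h]$, the spectral theorem gives $\|\psi_s'-\psi_t'\|_{L^2(\nu)}\le h/\tau$, and likewise for $\tilde\psi$. Averaging over this interval, with $h\le1$, yields
$$\int(g_t')^2d\nu_\wedge\le\mathsf C(\rho^{1/4}/h+h^2).$$
Take $h=\rho^{1/12}$. Replacing $\nu_\wedge$ by $\tilde\nu$ adds at most $4\rho$. ∎

### D.2 Proof of Theorem 7

For fixed $d$ and $n$, both $\mathbb E\,\mathrm{AR}(\hat f)$ and $\mathrm{AR}^*$ are continuous in $\mu$ under total variation. We may therefore take the true marginals $\nu_i$ to be smooth.

**Step 1: A Lipschitz comparator.** We have $|H|\le N/b^2$. If $\zeta\le b$, every entry of $U_{H^c}$ has magnitude at most $2b$. By Lemma 4(b), we can choose $b$, independently of $N$, so that $\Delta(U_{H^c})\le\Delta_0$.

Let $\Phi$ and $\mathcal K$ be the features and kernel of the block $x_{H^c}$, and let $\mathrm{AR}(f)\le\mathrm{AR}^*+\epsilon/100$. For $0<\gamma\le\tau^2/2$, let $e$ be uniform on the ball of radius $\gamma r$ in $\mathbb R^H$. Define
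$$h(x_H,v)=\mathbb E_e\int f((1-\gamma)x_H+e,x')\,\mathcal K(v,dx').$$
This function is $\mathsf C$-Lipschitz in $v$. It is Lipschitz in $x_H$ with a constant depending only on $|H|$, $\gamma$ and $r$.

Repeat the proof of Theorem 2 with the resampled point $x''=((1-\gamma)x_H,x')$. Since $\varrho\le1-\gamma$, the displacements from $x''$ that occur have norm at most $(1-\gamma)r+\gamma r=r$. Moreover, $\mathbb E|Ux''-Ux|\le7\sqrt{k\tau}+\gamma\sqrt k$. The risk of $h(x_H,\Phi(x_{H^c}))$ is thus at most
$$\mathrm{AR}^*+0.39\epsilon+4K\gamma\sqrt k+4\,\mathrm{TV}(\mathrm{law}(x''),\mu).$$
By compactness of $\mathcal P$, the last term tends to zero with $\gamma$, uniformly over the marginals and over $|H|\le N/b^2$. Fix $\gamma$ so that the bound is at most $\mathrm{AR}^*+\epsilon/2$. Let $\Lambda$ be $\sqrt k$ times the resulting uniform bound on $\mathrm{Lip}(h)$.

**Step 2: Estimated features.** Fix $t\in\{\tau,\dots,M\tau\}$ and $i\notin H$. Write $\psi_i=\psi_t^{\nu_i}$ and $\hat\psi_i=\psi_t^{\hat\nu_i}\circ c_i$, and define
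$$g_i=\hat\psi_i-\psi_i\circ c_i,\qquad a_i=\int_{\mathbb R}(g_i')^2dx+\nu_i(I_i^c).$$
The minimum distance estimate satisfies $\mathbb E\,\mathrm{TV}(\nu_i,\hat\nu_i)\le3\eta+C\sqrt{\log(2|\mathcal P_\eta|)/n}$ [DL01]. Take $n$ large enough that this is at most $4\eta$.

Chebyshev's inequality at radius $\alpha^{-1/3}$ gives $\hat\nu_i(I_i^c)\le3\alpha^{2/3}$. In particular, $I_i$ is nonempty for small $\alpha$. Since $g_i'$ vanishes outside $I_i$, Lemma 10 gives
$$\mathbb Ea_i\le\bar a:=\mathsf C\alpha^{-1}\eta^{1/6}+4\eta+3\alpha^{2/3}.$$

Given an attack $\delta$, define $\delta'_H=\delta_H$ and $\delta_i'=c_i(x_i+\delta_i)-c_i(x_i)$ for $i\notin H$. Then $|\delta_i'|\le|\delta_i|$, so $\delta'$ is also an admissible attack. Direct substitution gives
$$\hat\psi_i(x_i+\delta_i)-\psi_i(x_i+\delta_i')=(\hat\psi_i-\psi_i)(x_i)+R_i,$$
where
$$R_i=[g_i(x_i+\delta_i)-g_i(x_i)]+[\psi_i(c_i(x_i)+\delta_i')-\psi_i(c_i(x_i))]-[\psi_i(x_i+\delta_i')-\psi_i(x_i)].$$
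Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator. Then
$$|R_i|\le|\delta_i|\big(\mathcal Mg_i'(x_i)+2\cdot\mathbf 1\{x_i\notin I_i\}\big).$$

Condition on the first sample. The operator $\mathcal M$ is bounded on $L^2(\mathbb R)$, and $\nu_i$ has density at most one. So the factor in parentheses has second moment at most $Ca_i$. The Poincaré inequality also gives $\mathrm{Var}_{\nu_i}(\hat\psi_i-\psi_i)\le Ca_i$.

Let $u$ be a row of $U$, and let $w$ be a row of $W$ with $|w-u|\le\zeta$. The function $\sum_{i\notin H}(w_i-u_i)\hat\psi_i(x_i)$ is $\zeta$-Lipschitz and has variance at most $\zeta^2$. Use independence to add the variances, and the Cauchy–Schwarz inequality to bound $\sum_iu_iR_i$. We find a constant $v_{u,t}$, not depending on $x$ or $\delta$, such that
$$\mathbb E_x\sup_{|\delta|\le r}\Big|\sum_{i\notin H}\big(w_i\hat\psi_i(x_i+\delta_i)-u_i\psi_i(x_i+\delta_i')\big)-v_{u,t}\Big|^2\le C(1+r^2)\Big(\zeta^2+\sum_{i\notin H}u_i^2a_i\Big).$$

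Feed the corresponding coordinates of $\hat\Phi$, with these constants subtracted, into $h$. The class of readouts is translation invariant, so this predictor belongs to the class searched in Phase 2. Compare its value at $x+\delta$ with the value of the Step 1 predictor at $x+\delta'$. Since $h$ is $\mathsf C$-Lipschitz in $v$, its expected adversarial risk is at most
$$\mathrm{AR}^*+\epsilon/2+\mathsf C(\zeta+\sqrt{\bar a}).$$
Choose $\zeta$ and $\alpha$, and then $\eta$, so that the last term is at most $\epsilon/4$. These choices do not depend on $N$ or $d$.

**Step 3: Generalization.** Condition on the first sample. The map $\hat\Phi$ has at most $D=N/b^2+NM$ coordinates. Each is 1-Lipschitz and has variance at most one. By Chebyshev's inequality, there is $R=R(D,r,\epsilon)$ such that, with probability at least $1-\epsilon/100$, the image of the entire attack ball lies within distance $R$ of $\mathbb E\hat\Phi(x)$.

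On this ball, the $\Lambda$-Lipschitz functions with values in $[-1,1]$ have a uniform $\epsilon/100$-net whose size depends only on $D,R,\Lambda,\epsilon$. The robust loss lies in $[0,4]$ and is 4-Lipschitz in the predictor under the uniform norm.

Consider the expected uniform deviation between empirical and population risk. Inputs outside the event above contribute at most $0.08\epsilon$. Taking the net four times finer, discretization contributes at most $0.02\epsilon$. By Hoeffding's inequality, the net contributes at most $0.02\epsilon$ once $n$ is large enough in terms of $D,R,\Lambda,\epsilon$. The total is less than $\epsilon/8$. Empirical minimization therefore loses at most $\epsilon/4$, and Step 2 gives the first claim.

For known $\mu$ and $U\in\mathcal U$, the readout constructed in Theorem 2 is already $\mathsf C$-Lipschitz and has risk at most $\mathrm{AR}^*+\epsilon/2$. For any vector $v$, the function $\langle v,\psi_t\rangle=P_t\langle v,\cdot\rangle$ is centered and $|v|$-Lipschitz, with variance at most $|v|^2$. Replacing the rows of $U$ by nearby rows of $W$ thus costs at most $\mathsf C\zeta$. Step 3 applies unchanged. ∎
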